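\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\av}{av}

\title{A Short Proof of Linear Convergence for Reshuffling Kaczmarz Methods
With Sparse Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarz-based iterative hard thresholding (KZIHT) and Kaczmarz with periodic
thresholding (KZPT) recover a sparse vector by reading a linear system one
equation at a time. Jeong and Needell proved linear convergence, up to an
error of the optimal statistical order, for randomly subsampled bounded
orthonormal systems and for sub-Gaussian matrices. Their proof expands a
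product of random matrices and estimates its cross terms.

We derive both guarantees from one short deterministic lemma. A pass over the
equations is exactly a step of iterative hard thresholding with perturbed
noise, and the triangle inequality bounds the perturbation. The proof needs no
matrix products, and in the sub-Gaussian case no near-orthogonality of the
rows. It also allows larger Kaczmarz steps and gives a smaller noise term.
\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{K} solves $Ax=b$ by correcting the current iterate
along one row of $A$ at a time. Under reshuffling, each pass visits every row
once, in an order that may change between passes. When the solution is sparse,
a standard alternative is \emph{iterative hard thresholding} (IHT) \cite{BD},
which takes a gradient step and then keeps only the largest entries. Zhang et
al.\ \cite{Z} combined the two methods by using a Kaczmarz pass in place of
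the gradient step.

Jeong and Needell \cite{JN} gave the first convergence theory for this hybrid,
which they call KZIHT, and for their generalization KZPT. Their main results
treat randomly subsampled bounded orthonormal systems (BOS)
\cite[Theorem 3]{JN} and sub-Gaussian matrices \cite[Theorem 5]{JN}. Both
proofs write the error after a pass as a product of $m$ matrices, plus $m$
partial products acting on the noise. For a BOS the cross terms vanish. In the
sub-Gaussian case, a Gaussian chaos comparison and a union bound show that all
pairs of rows are nearly orthogonal. The cross terms of every order are then
bounded in operator norm, for the full product and for the partial products.
We know of no simpler proof in the literature.

In this paper we follow the $m$ scalar residuals that the algorithm computes.
If they all equalled the residuals at the start of the pass, the pass would be
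an IHT step. The discrepancy therefore acts as additional measurement noise,
and it obeys a one-line estimate, \eqref{eq:drift} below. For orthogonal rows
it is zero. For sub-Gaussian rows of length $\sqrt N$, the trivial bound
$|\inner{a_i,a_j}|\le N$ is enough. The reason is that the discrepancy is only
tested against sparse vectors, on which $A/\sqrt m$ is nearly an isometry.

Randomness thus enters only through the restricted isometry property. The
proofs in \cite{JN} quote two standard estimates for that property, and given
these estimates, Section \ref{sec:main} is our entire argument. We also prove
both estimates from textbook inequalities, so that no result from \cite{JN} or
from compressed sensing is assumed.

\subsection{Organization}

Section \ref{sec:alg} recalls the algorithms. Section \ref{sec:main} proves
the deterministic lemma and deduces the two main theorems. It also corrects
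the sub-Gaussian statement when the sparsity is close to the dimension.
Section \ref{sec:period} treats shorter thresholding periods, and Section
\ref{sec:rip} proves the restricted isometry estimates. Section
\ref{sec:related} gives the sources of the ideas we use, and Section
\ref{sec:concl} concludes.

\subsection{Notation}

Throughout, $N\ge2$, $1\le s\le N$, and $A\in\R^{m\times N}$ has rows
$a_1^T,\dots,a_m^T$. We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the
Euclidean or operator norm. An $s$-sparse vector is one whose support has size
at most $s$. The operator $T_s$ retains $s$ entries of largest magnitude, with
ties broken arbitrarily, so $T_s(u)$ is an $s$-sparse vector nearest to $u$.
The projection onto the coordinates in $\Omega\subset[N]$ is $P_\Omega$. For a
noise vector $e\in\R^m$, put
\[
 \sigma=\max_{|\Omega|\le 2s}\Big\|P_\Omega\Big(\frac1mA^Te\Big)\Big\|.
\]
Let $S$ be the set of $3s$-sparse unit vectors. The restricted isometry
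constant of order $3s$ of $A/\sqrt m$ is
\[
 \Delta(A)=\sup_{v\in S}\Big|\frac1m\|Av\|^2-1\Big|.
\]
A random vector $a$ is isotropic if $\E aa^T=I$. It has sub-Gaussian norm at
most $K$ if $\E\exp(\inner{a,v}^2/K^2)\le2$ for every unit vector $v$. If both
hold, Jensen's inequality gives $K\ge1$.

\section{Kaczmarz with periodic thresholding}\label{sec:alg}

We observe $b=Ax+e$, where $x$ is $s$-sparse. Fix step sizes
$\gamma,\lambda>0$. Given a permutation $\tau$ of $[m]$, one \emph{pass} maps
a vector $z$ to the vector $z^+$ defined by
\begin{equation}\label{eq:alg}
\begin{aligned}
 &z_1=z,\qquad
 z_{j+1}=z_j+\gamma\,
 \frac{b_{\tau(j)}-a_{\tau(j)}^Tz_j}{\|a_{\tau(j)}\|^2}\,a_{\tau(j)}
 \quad(j\in[m]),\\
 &u=z+\lambda(z_{m+1}-z),\qquad z^+=T_s(u).
\end{aligned}
\end{equation}
KZPT with period $m$ is the iteration $x^1=0$, $x^{k+1}=(x^k)^+$, and KZIHT is
the case $\lambda=1$. Our $x^k$ is denoted by $x^k_1$ in \cite{JN}. Unless
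stated otherwise, the permutation may be chosen arbitrarily at each pass.

\section{Linear Convergence of KZPT and KZIHT}\label{sec:main}

The following lemma contains all of our analysis of the algorithm.

\begin{lem}\label{lem:pass}
Suppose that $\|a_i\|^2=N$ for all $i$, that $|\inner{a_i,a_j}|\le\mu N$ for
all $i\ne j$ and some $\mu\ge0$, and that $\Delta(A)\le\delta\le1/2$. Suppose
that $\lambda\gamma=N/m$ and $\theta:=\mu\gamma m\le1/4$. Then, for all
$s$-sparse $x$ and $z$, all $e$ and all $\tau$,
\begin{equation}\label{eq:onepass}
 \|z^+-x\|\le(2\delta+4\theta)\|z-x\|+2\sigma+4\theta\,\frac{\|e\|_1}{m}.
\end{equation}
Consequently, if $2\delta+4\theta\le\rho<1$, then for all $k\ge0$,
\begin{equation}\label{eq:iterated}
 \|x^{k+1}-x\|\le\rho^k\|x^1-x\|+\frac{2\sigma+4\theta\|e\|_1/m}{1-\rho}.
\end{equation}
\end{lem}

\begin{proof}
Relabel the equations so that $\tau$ is the identity. This affects neither the
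hypotheses nor $\sigma$ and $\|e\|_1$. Put $w=z-x$ and $v=z^+-x$.

Let $r_j=b_j-a_j^Tz_j$ be the residual used at step $j$. Summing the updates
in \eqref{eq:alg} gives
\[
 z_j=z+\frac\gamma N\sum_{i<j}r_ia_i,\qquad u=z+\frac1mA^Tr.
\]
The residual at the start of the pass is $b-Az=e-Aw$. Write $r=e-Aw+d$. Then
$d_j=a_j^T(z-z_j)=-\frac\gamma N\sum_{i<j}\inner{a_j,a_i}r_i$, so
\begin{equation}\label{eq:drift}
 \|d\|_\infty\le\frac\theta m\|r\|_1
 \le\frac\theta m\|e-Aw\|_1+\frac14\|d\|_\infty,
 \qquad\text{and hence}\qquad
 \|d\|_\infty\le\frac{4\theta}{3m}\|e-Aw\|_1.
\end{equation}

Since $x$ is $s$-sparse, $\|u-z^+\|^2\le\|u-x\|^2$. Expanding
$u-z^+=(u-x)-v$ yields
\[
 \frac12\|v\|^2\le\inner{u-x,v}
 =\Big\langle\Big(I-\frac1mA^TA\Big)w,v\Big\rangle
 +\frac1m\inner{A^Te,v}+\frac1m\inner{d,Av}.
\]
The vectors $v$ and $w$ are supported in a common set of at most $3s$
coordinates. The corresponding principal submatrix of $I-\frac1mA^TA$ is
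symmetric, so its norm is at most $\Delta(A)$. The first term is therefore at
most $\delta\|w\|\|v\|$. The second is at most $\sigma\|v\|$, because $v$ is
$2s$-sparse. For the third, note that
$\|Ay\|_1/m\le\|Ay\|/\sqrt m\le\sqrt{3/2}\,\|y\|$ for $y=v$ and $y=w$. By
\eqref{eq:drift},
\[
 \frac1m\inner{d,Av}
 \le\frac{4\theta}3\cdot\frac{\|Aw\|_1+\|e\|_1}{m}\cdot\frac{\|Av\|_1}{m}
 \le2\theta\Big(\|w\|+\frac{\|e\|_1}m\Big)\|v\|.
\]
Adding the three bounds proves \eqref{eq:onepass}. Every $x^k$ is $s$-sparse,
so \eqref{eq:iterated} follows by induction.
\end{proof}

\subsection{Warm-up: Randomly Subsampled Bounded Orthonormal Systems}

Let $\Phi\in\R^{N\times N}$ satisfy $\Phi^T\Phi=NI$ and $|\Phi_{ij}|\le1$. A
\emph{randomly subsampled BOS} consists of $m$ rows of $\Phi$, drawn one after
another uniformly without replacement. We use the following standard estimate,
which is proved in Section \ref{sec:rip}.

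\begin{lem}\label{lem:bos}
There is a universal constant $C$ such that, if $0<\delta<1$ and
$m\ge C\delta^{-2}s\ln^4N$, then an $m\times N$ randomly subsampled BOS
satisfies $\Delta(A)\le\delta$ with probability at least $1-N^{-8}$.
\end{lem}

\begin{thm}[cf.\ {\cite[Theorem 3]{JN}}]\label{thm:bos}
Let $A$ be an $m\times N$ randomly subsampled BOS, with $0<\delta<1/2$ and
$m\ge C\delta^{-2}s\ln^4N$. Take $\gamma=N/m$ and $\lambda=1$. With
probability at least $1-N^{-8}$,
\[
 \|x^{k+1}-x\|\le(2\delta)^k\|x^1-x\|+\frac{2\sigma}{1-2\delta}
\]
for all $s$-sparse $x$, all $e$, all choices of permutations and all $k\ge0$.
\end{thm}

\begin{proof}
The rows are orthogonal and have squared norm $N$. On the event of Lemma
\ref{lem:bos}, apply Lemma \ref{lem:pass} with $\mu=\theta=0$ and
$\rho=2\delta$.
\end{proof}

\subsection{Sub-Gaussian Random Matrices}

The corresponding estimate for this model is also proved in Section
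\ref{sec:rip}.

\begin{lem}\label{lem:sg}
Let $A$ have independent isotropic rows of sub-Gaussian norm at most $K$.
There is a universal constant $c>0$ such that, for $0<\delta<1$,
\[
 \mathbb P\big(\Delta(A)>\delta\big)\le2\,(25N/s)^{3s}\exp(-cm\delta^2/K^4).
\]
\end{lem}

\begin{thm}[cf.\ {\cite[Theorem 5]{JN}}]\label{thm:sg}
Let $A$ have independent isotropic rows of length $\sqrt N$ and sub-Gaussian
norm at most $K$. There are $C_1,C_2>0$, depending only on $K$, for which the
following holds. Suppose that
\[
 \delta:=\sqrt{\frac{3s\ln(N/s)(K\ln m)^2}{m}}\in(0,1/4),
 \qquad m\ge C_1s\ln(N/s)(K\ln m)^2.
\]
If $s>N/2$, suppose also that $\ln(N/s)\ln^2m\ge C_1$. Then, with probability
at least $1-2\exp(-C_2\ln^2m)$,
\begin{equation}\label{eq:sg}
 \|x^{k+1}-x\|\le(4\delta)^k\|x^1-x\|+\frac{2\sigma}{1-4\delta}
 +4\gamma m\,\frac{\|e\|_1}{(1-4\delta)m}
\end{equation}
for all step sizes $0<\gamma\le\delta/(2m)$ and $\lambda=N/(m\gamma)$, all
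$s$-sparse $x$, all $e$, all choices of permutations and all $k\ge0$. In
particular, the step sizes of \cite{JN},
\begin{equation}\label{eq:steps}
 \gamma=\frac{\delta}{2m(K\ln m)^2N^{1/2}},\qquad
 \lambda=\frac{2N^{3/2}(K\ln m)^2}{\delta},
\end{equation}
are admissible, and for them
\[
 4\gamma m=\frac{2\sqrt3}{\sqrt N\,K\ln m}\sqrt{\frac{s\ln(N/s)}m}.
\]
\end{thm}

\begin{rem}
The statement in \cite{JN} covers only the step sizes \eqref{eq:steps}. It has
$O(\sqrt{s\ln(N/s)/m})$ in place of $4\gamma m$, has failure probability
$(m^2+2)\exp(-C_2\ln^2m)$, and assumes that the rows have mean zero. It omits
our condition for $s>N/2$. Remark \ref{rem:dense} shows that the statement is
false without this condition, which is necessary up to the value of the
constant.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:sg}]
By Cauchy--Schwarz we may take $\mu=1$ in Lemma \ref{lem:pass}, so
$\theta=\gamma m\le\delta/2$. On the event $\Delta(A)\le\delta$, inequality
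\eqref{eq:iterated} with $\rho=4\delta$ is exactly \eqref{eq:sg}.

It remains to substitute $\delta$ into Lemma \ref{lem:sg}. Put $\ell=\ln(N/s)$
and $M=cK^{-2}\ln^2m$. Since $\delta>0$, we have $m\ge2$ and $1\le s\le N-1$.
Thus $s\ell\ge\ln2$ by concavity in $s$, and $m\ge C_1\ln^32$. Choose
$C_1\ge8K^2/c$ large enough that this forces $m\ge3$ and $M\ge12$. Then
\[
 \ln(25N/s)\le M\ell/2.
\]
Indeed, if $s\le N/2$, the left side is at most $6\ell$. If $s>N/2$, it is at
most $4$, while $M\ell\ge8$. Since $cm\delta^2/K^4=3s\ell M$, Lemma
\ref{lem:sg} gives
\[
 \mathbb P\big(\Delta(A)>\delta\big)\le2\exp(-3s\ell M/2)\le2\exp(-M).
\]
So we may take $C_2=c/K^2$. Finally, \eqref{eq:steps} is admissible because
$K\ln m\ge1$.
\end{proof}

\begin{rem}[Necessity of the condition for $s>N/2$]\label{rem:dense}
Let $s>N/2$, let $A$ have independent uniform $\pm1$ entries, let
$x=(1,0,\dots,0)$ and $e=0$, and use \eqref{eq:steps} with $m\ge3$. In the
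first pass, $u=\frac1mA^TAx+\frac1mA^Td$. By \eqref{eq:drift}, the second term
has norm at most $\sqrt N\|d\|_\infty\le\delta$. The squares of the last $N-1$
coordinates of the first term are independent, with mean $1/m$ and variance at
most $2/m^2$. By Chebyshev's inequality, their sum $X$ is at least
$(N-1)/(2m)$ with probability at least $1-8/(N-1)$.

Thresholding keeps at least the larger half of the last $N-1$ coordinates of
$u$, so $\|x^2-x\|\ge(\sqrt X-\delta)/\sqrt2$. Hence \eqref{eq:sg} with $k=1$
requires $X\le49\delta^2$. On the event above, this forces
$\ln(N/s)(K\ln m)^2\ge1/294$. The other hypotheses do not imply this
inequality: take $s=N-1$, fix a large $m$, and let $N\to\infty$.
\end{rem}

\section{KZPT with a Shorter Period}\label{sec:period}

Lemma \ref{lem:pass} also gives the periodic guarantee of \cite{JN}. Let $p$
divide $m$, and let $\tau$ be a single permutation, independent of $A$. Split
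the equations, in the order $\tau$, into $m/p$ blocks $(A^{(i)},e^{(i)})$ of
$p$ rows. For $\lambda=1$, an epoch $x^k\mapsto x^{k+1}$ of KZPT with period
$p$ performs the pass \eqref{eq:alg} on each block in turn. Put
\[
 \sigma_p=\max_i\max_{|\Omega|\le2s}
 \Big\|P_\Omega\Big(\frac1p(A^{(i)})^Te^{(i)}\Big)\Big\|.
\]

\begin{cor}[cf.\ {\cite[Theorem 10]{JN}}]
Let $A$ be a randomly subsampled BOS, with $0<\delta<1/2$ and
$p\ge C\delta^{-2}s\ln^4N$. Take $\gamma=N/p$ and $\lambda=1$. With
probability at least $1-(m/p)N^{-8}$, for all $k\ge0$,
\[
 \|x^{k+1}-x\|\le(2\delta)^{km/p}\|x^1-x\|+\frac{2\sigma_p}{1-2\delta}.
\]
\end{cor}

\begin{proof}
Each block is a $p\times N$ randomly subsampled BOS. Apply Lemma \ref{lem:bos}
to each block and take a union bound. Then use \eqref{eq:onepass}, with
$\theta=0$, for each of the $km/p$ passes.
\end{proof}

For $p>9Cs\ln^4N$, the choice $\delta^2=Cs\ln^4N/p$ gives a noise term of at
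most $6\sigma_p$ and the rate $(4Cs\ln^4N/p)^{m/(2p)}$ per epoch. This is the
rate that \cite{JN} optimizes over $p$.

\section{Restricted Isometry Estimates}\label{sec:rip}

This section proves the two known estimates whose counterparts are quoted in
\cite{JN}. We use the following textbook facts.
\begin{itemize}
\item \emph{Bernstein} \cite[Sections 2.7--2.8]{V}. If $X_1,\dots,X_m$ are
independent, $\E X_i^2=1$ and $\E\exp(X_i^2/K^2)\le2$, then
$\mathbb P(|\frac1m\sum_iX_i^2-1|>t)\le2\exp(-c_0mt^2/K^4)$ for $0<t\le1$,
where $c_0>0$ is universal.
\item \emph{Nets} \cite[Sections 4.2 and 4.4]{V}. There is a set of at most
$9^q$ unit vectors in $\R^q$ on which $\max_v|v^TBv|\ge\|B\|/2$ for every
symmetric $q\times q$ matrix $B$.
\item \emph{Hoeffding} \cite[Section 2.2]{V}. An average of $n$ independent
variables in $[-R,R]$ differs from its mean by more than $t$ with probability
at most $2\exp(-nt^2/(2R^2))$.
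\item \emph{Maclaurin} \cite[Theorem 52]{HLP}. If $h_1,\dots,h_N>0$ and $Q$ is
a uniformly random $m$-element subset of $[N]$, then
$\E\prod_{i\in Q}h_i\le(\frac1N\sum_ih_i)^m$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:sg}]
Let $q=\min(3s,N)$ and take a net on each support of size $q$. In total there
are at most $\binom Nq9^q\le(25N/s)^{3s}$ vectors. If $\Delta(A)>\delta$, one
of them satisfies $|\frac1m\|Av\|^2-1|>\delta/2$. Apply Bernstein's inequality
to $X_i=\inner{a_i,v}$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bos}]
Let $Q$ be the set of sampled row indices, and put $L=\ln(2N)$ and
$\Delta=\Delta(A)$. For a function $f$ on $[N]$, let $\av f$ and $\av_Qf$ be
its averages over $[N]$ and over $Q$. For $v\in S$, put $F_v(i)=(\Phi v)_i^2$.
Then $\av F_v=1$ and $\Delta=\sup_{v\in S}|\av_QF_v-1|$.

\emph{Step 1: approximation.} Put $\epsilon_j=6\cdot2^{-j}\sqrt{sL}$. For each
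$j\ge0$ we construct a deterministic map $v\mapsto v_j$ from $S$ to $S$, with
at most $\exp(4^jL)$ values, such that
\[
 \|\Phi(v-v_j)\|_\infty\le\epsilon_j.
\]
Note that $\|\Phi v\|_\infty\le\|v\|_1\le\sqrt{3s}$ on $S$. We can therefore
take $v_0=(1,0,\dots,0)$. The function $F_{v_0}$ is at most $1$ and has
average $1$, so it is identically $1$.

Now let $j\ge1$. Each $v\in S$ is the mean of a random vector whose values are
among the $2N$ signed coordinate vectors of length $\sqrt{3s}$. Let $y$ be the
average of $4^j$ independent copies. By Hoeffding's inequality,
\[
 \mathbb P\big(\|\Phi(y-v)\|_\infty>\epsilon_j/2\big)\le2N\exp(-3L/2)<1.
\]
Assign to $v$ a value of $y$ with $\|\Phi(y-v)\|_\infty\le\epsilon_j/2$. This
partitions $S$ into at most $(2N)^{4^j}$ classes. Let $v_j$ be a fixed
representative of the class of $v$.

\emph{Step 2: increments.} Fix $j\ge1$ and one of the at most
$\exp(2\cdot4^jL)$ functions $f=F_{v_j}-F_{v_{j-1}}$. Since
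$\|\Phi(v_j-v_{j-1})\|_\infty\le3\epsilon_j$, factoring the difference of
squares gives $f^2\le18\epsilon_j^2(F_{v_j}+F_{v_{j-1}})$. Put
$t=2^{j+1}\sqrt{L/m}$ and $g=\pm tf/(6\epsilon_j)$, with either sign. Then
\[
 \av g=0,\qquad\av g^2\le t^2,\qquad\av_Qg^2\le(1+\Delta)t^2.
\]
For every real $\xi$ we have $\exp(\xi-\xi^2)\le1+\xi+\xi^2$. Indeed, for
$\xi\le1$ the right side bounds $\exp(\xi)$, and for $\xi>1$ the left side is
below $1$. Maclaurin's inequality now gives
\[
 \E\exp\big(m\av_Q(g-g^2)\big)\le\big(\av\exp(g-g^2)\big)^m
 \le(1+t^2)^m\le\exp(mt^2).
\]
By Markov's inequality, $\av_Q(g-g^2)\le2t^2$ except with probability
$\exp(-mt^2)=\exp(-4^{j+1}L)$. When this holds for both signs,
\begin{equation}\label{eq:link}
 |\av_Qf|\le6\epsilon_jt\,(3+\Delta)=72L\sqrt{s/m}\,(3+\Delta).
\end{equation}
Thus \eqref{eq:link} holds for all $j$ and $f$ outside an event of probability
at most $2\sum_{j\ge1}(2N)^{-2\cdot4^j}\le N^{-8}$.

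\emph{Step 3: summation.} Let $J=\lceil\log_2N\rceil$. Since
$\sqrt{sm}\le N\le2^J$ and $L\ge1$,
\[
 |F_v-F_{v_J}|\le2\sqrt{3s}\,\epsilon_J\le21L\sqrt{s/m}.
\]
Telescoping from $F_{v_0}=1$ to $F_v$ and using \eqref{eq:link}, we obtain
\[
 \Delta\le72(J+1)L\sqrt{s/m}\,(3+\Delta)\le\frac\delta4(3+\Delta).
\]
The last inequality holds for a large enough universal $C$, because
$(J+1)L=O(\ln^2N)$. Hence $\Delta\le3\delta/(4-\delta)\le\delta$.
\end{proof}

\section{Additional Related Work}\label{sec:related}

The convergence theorems, the algorithm KZPT and the normalization
$\lambda\gamma=N/m$ are due to Jeong and Needell \cite{JN}. So is the
observation that KZIHT coincides with IHT on a subsampled BOS. Suryanarayanan
and Rebrova \cite{SR} extended the method, with a sub-Gaussian guarantee, to
low-rank tensors. Han and Xie \cite{HX} gave a simple analysis of reshuffling
Kaczmarz for consistent systems. Their method has no thresholding, and its
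rate is expressed through norms of products of projections.

The ingredients of Lemma \ref{lem:pass} are classical. The triangular
recursion for the residuals is the description of Kaczmarz's method as
successive over-relaxation for $AA^Ty=b$ \cite{BE,OZ}. Viewing an incremental
pass as a gradient step with an error is standard in optimization \cite{BT}.
The inequality $\|v\|^2\le2\inner{u-x,v}$ and the bound on the first term of
its expansion are the usual analysis of IHT \cite[Chapter 6]{FR}, which
\cite{JN} also uses. Our contribution is to combine these through the residual
estimate \eqref{eq:drift}. It replaces the product formula and the three
lemmas on cross terms \cite[Lemmas 1 and 6--8]{JN}.

We claim no new result in Section \ref{sec:rip}. Lemma \ref{lem:sg} is the
usual net argument \cite{BDDW}. The proof of Lemma \ref{lem:bos} follows the
plan of Rudelson and Vershynin \cite{RV}, which is chaining over nets built by
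Maurey's empirical method. Dirksen \cite{D} obtained the tail bound directly
from chaining, and Haviv and Regev \cite{HR} worked with scalar Chernoff
bounds. Subtracting $g^2$ in the exponent is a device from the theory of
self-normalized sums \cite{BeT}. Here it avoids symmetrization and, together
with Maclaurin's inequality, handles sampling without replacement. For fixed
$\delta$, smaller sample sizes are known \cite{HR,BIK}, and Lemma
\ref{lem:pass} applies to them unchanged.

\section{Conclusions}\label{sec:concl}

When the rows have length $\sqrt N$ and $\lambda\gamma=N/m$, a pass of KZPT is
an IHT step in which the noise $e$ is replaced by $e+d$. The vector $d$
vanishes for orthogonal rows and is small for arbitrary rows when $\gamma m$
is small. Both main theorems of Jeong and Needell follow from this fact and
the restricted isometry property, for every ordering of the equations.

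\end{document}
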